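# A SHORT PROOF OF DATA-DRIVEN CONVERGENCE FOR DISTRIBUTIONALLY ROBUST MULTIPRODUCT PRICING UNDER A SLATER CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Sun and Chen proved that the optimal values and optimal prices of a distributionally robust multiproduct pricing problem converge when its moment information is estimated consistently. They assume a bounded profit, a Slater condition, and a moment mapping that is locally Lipschitz in its parameter, with a modulus whose mean is uniformly bounded over the ambiguity sets. We give a short, self-contained proof under the same assumptions. One mixture with the Slater distribution carries the true ambiguity set into the estimated one, and the estimated set into the true one. The proof needs no probability metric, error bound, duality or formula for the second stage solution. It also halves the constant in the known estimate for the optimal value, and the new constant is sharp. For Lipschitz estimators with values in a set on which the Slater condition holds uniformly, the same argument gives quantitative statistical robustness.

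**Key words.** distributional robustness, multiproduct pricing, moment ambiguity set, Slater condition, data-driven

**MSC codes.** 90C15, 90C31

## 1. Introduction.

In the pure characteristics demand model [2], each consumer buys a product of highest utility, so demand may jump when a price changes. Pang, Su and Lee [9] described these decisions by complementarity constraints, and Sun, Su and Chen [12] studied sample average approximations of the resulting pricing problem. Jiang, Sun and Chen [7] let the distribution of tastes range over a moment-based ambiguity set, of the kind used by Delage and Ye [4]. Their main convergence result [7, Theorem 3.8] says that consistent estimates of the moment information give consistent optimal values and prices. The purpose of this paper is to simplify its proof.

We first recall the model. A firm makes $K$ of the $m$ products in a market, has costs $c\in\mathbb R^K_+$, and selects prices $p$ from a nonempty compact set $\mathcal P\subseteq\mathbb R^K_{++}$. Tastes $\xi$ lie in $\Xi\subseteq\mathbb R^s$, and the utility $u:\mathcal P\times\Xi\to\mathbb R^m$ is continuous. With $Y:=\{y\in\mathbb R^m_+:\sum_j y_j\le1\}$, the optimal purchases form the nonempty compact set
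$$\mathcal S(p,\xi):=\operatorname*{arg\,max}_{y\in Y}\ y^\top u(p,\xi).$$
The profit is $Q:=H-h$, where
$$H(p,\xi):=\max_{y\in\mathcal S(p,\xi)}g\big(y_{[K]}^\top(p-c)\big). \tag{1.1}$$
Here $y_{[K]}:=(y_1,\dots,y_K)^\top$ and $g:\mathbb R\to\mathbb R$ is continuous. The term $h(p,\xi)$ is measurable in $\xi$ and continuous in $p$ for almost every $\xi$, where "almost every" refers to each distribution in the ambiguity sets considered. In [7], $\mathcal P$ is also convex, $g$ is increasing and $h\ge0$. We do not need these properties.

For a vector $a$ of moment information, the ambiguity set is
$$\mathcal F(a):=\{F\in\mathcal M(\Xi):\ \mathbb E_F[\Psi(a,\xi)]\in\mathcal K\}, \tag{1.2}$$
where $\Psi(a,\cdot)$ is measurable and $\mathcal K$ is a closed convex cone in a finite dimensional normed space. Membership in $\mathcal F(a)$ includes integrability of $\Psi(a,\cdot)$. The distributionally robust pricing problem is
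$$(\mathrm P_a)\qquad v(a):=\sup_{p\in\mathcal P}\vartheta(a,p),\qquad\text{where}\quad \vartheta(a,p):=\inf_{F\in\mathcal F(a)}\mathbb E_F[Q(p,\xi)].$$
The question is what happens to $(\mathrm P_a)$ when the true value $a=\eta$ is replaced by an estimate $\hat\eta_N$.

The proof in [7], which is the only one we know, has four parts:

1. Measurability and semicontinuity come from the theory of normal integrands [11] and a case analysis of an explicit sparse solution of (1.1).
2. The error in the optimal value is bounded by the total variation Hausdorff distance between the ambiguity sets.
3. That distance is estimated by [8, Corollary 6], from the Hoffman-type error bound theory of Liu, Pichler and Xu.
4. Convergence of the prices is obtained from [6, Lemma C.1].

Related stability results for parametric moment conditions were given earlier by Zhang, Xu and Zhang [14].

The devices we use are classical. Restoring feasibility by moving towards a Slater point is Robinson's idea [10], and [8, Theorem 2] is the counterpart of his bound for moment problems. Tsang and Shehadeh [13, Proposition 5] adapt the proof of that theorem to distance-based ambiguity sets, and Chen and Roth [3] repair infeasible couplings by mixing. Our semicontinuity argument is the one behind Berge's maximum theorem [1]. We claim none of these ideas as new.

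The contributions of this paper are as follows.

- We prove [7, Theorem 3.8] under its original assumptions, using only convexity, compactness and Fatou's lemma. Parts 2 and 3 above are replaced by one inclusion, (3.2), which compares the two ambiguity sets in both directions. Part 1 is replaced by a subsequence argument.
- Under those assumptions, the constant $4LC/\gamma$ obtained in [7] improves to $2LC/\gamma$, and an example shows that this is best possible. The constants $L$, $C$ and $\gamma$ are defined in Assumption 3.1.
- For Lipschitz estimators, and under a uniform Slater condition on their range, we deduce a corrected form of the robustness result [7, Theorem 3.13], which is stated there without proof.

Section 2 treats semicontinuity. Section 3 contains the proof of the convergence theorem, followed by the robustness estimate. Section 4 concludes.

**Notations.** $\mathcal M(\Xi)$ is the set of Borel probability measures on $\Xi$, $\delta_\xi$ is the unit mass at $\xi$, and $\mathbb B$ is the closed unit ball of the space at hand. We write $\mathrm d(x,Z):=\inf_{z\in Z}\|x-z\|$ and $\mathrm d(X,Z):=\sup_{x\in X}\mathrm d(x,Z)$. We abbreviate "upper semicontinuous" to usc and "with probability one" to w.p.1. Results of [7] are numbered as in its authors' manuscript.

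## 2. Properties.

We need only one property of the pricing model.

**Proposition 2.1.** *The function $H$ is usc on $\mathcal P\times\Xi$, so $Q(p,\cdot)$ is measurable for each $p$. If $|Q|\le L$ and $\mathcal F(a)\ne\emptyset$, then $\vartheta(a,\cdot)$ is finite and usc, and hence attains its maximum on $\mathcal P$.*

*Proof.* Let $(p^k,\xi^k)\to(p,\xi)$ in $\mathcal P\times\Xi$ with $H(p^k,\xi^k)\ge\alpha$, and let $y^k$ attain the maximum in (1.1). Then
$$(y^k-z)^\top u(p^k,\xi^k)\ge0\quad\text{for all }z\in Y,\qquad g\big((y^k_{[K]})^\top(p^k-c)\big)\ge\alpha .$$
Along a subsequence, $y^k\to y\in Y$. In the limit, the first inequality gives $y\in\mathcal S(p,\xi)$, and the second then gives $H(p,\xi)\ge\alpha$. Thus $H$ has closed superlevel sets, so it is usc and Borel measurable.

For $F\in\mathcal F(a)$, the function $Q(\cdot,\xi)$ is therefore usc for $F$-almost every $\xi$. Fatou's lemma, applied to $L-Q\ge0$, shows that $p\mapsto\mathbb E_F[Q(p,\xi)]$ is usc. An infimum of usc functions is usc, $|\vartheta(a,\cdot)|\le L$, and $\mathcal P$ is compact. ∎

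*Remark* 2.2. Avoiding a formula for $H$ also covers a case that the formula in [7, Proposition 2.5] misses. If $K=1$, $m=2$, $u_1=u_2>0$ and $p<c$, that formula gives $g(p-c)$, whereas $H=g(0)$ for increasing $g$.

## 3. Data-driven analysis.

Let $U$ be a set of parameters containing $\eta$.

*Assumption* 3.1. There exist constants $L,C,\gamma>0$ such that the following hold.

- **(A1)** $|Q(p,\xi)|\le L$ on $\mathcal P\times\Xi$.
- **(A2)** There is a measurable $\kappa\ge0$ with $\|\Psi(a,\xi)-\Psi(b,\xi)\|\le\kappa(\xi)\|a-b\|$ for all $a,b\in U$ and $\xi\in\Xi$. Moreover, $\mathbb E_F[\kappa(\xi)]\le C$ for all $F\in\bigcup_{a\in U}\mathcal F(a)$.
- **(A3)** (Slater condition at $\eta$.) Some $F_0\in\mathcal M(\Xi)$ satisfies $\mathbb E_{F_0}[\Psi(\eta,\xi)]+\gamma\mathbb B\subseteq\mathcal K$.

For $U=\eta+\lambda_0\mathbb B$ with $\lambda_0>0$, these are exactly the hypotheses of [7, Theorem 3.8].

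### 3.1. Convergence analysis.

Giving weight $t$ to $F_0$ creates a margin $t\gamma$ in the moment constraint. We choose $t$ so that this margin equals the bound on the change in the moments.

**Lemma 3.2.** *Let Assumption 3.1 hold, and let $\eta'\in U$ satisfy $t:=C\|\eta'-\eta\|/\gamma\le1$. Then $\mathcal F(\eta')\neq\emptyset$ and*
$$|\vartheta(\eta',p)-\vartheta(\eta,p)|\le 2Lt\qquad\text{for all }p\in\mathcal P. \tag{3.1}$$

*Proof.* Write $\psi(a,F):=\mathbb E_F[\Psi(a,\xi)]$. Let $(a,b)$ be either $(\eta,\eta')$ or $(\eta',\eta)$. Take $F\in\mathcal F(a)$ and put $G:=(1-t)F+tF_0$.

Since $F\in\mathcal F(a)$ and $F_0\in\mathcal F(\eta)$, (A2) shows that $\Psi(b,\cdot)$ is integrable under both measures and that
$$\psi(b,F)\in\psi(a,F)+t\gamma\mathbb B,\qquad \psi(b,F_0)\in\psi(\eta,F_0)+t\gamma\mathbb B .$$
Average these relations with weights $1-t$ and $t$. By (A3) and the convexity of $\mathcal K$,
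$$\psi(b,G)\in(1-t)\,\psi(a,F)+t\big(\psi(\eta,F_0)+\gamma\mathbb B\big)\subseteq\mathcal K. \tag{3.2}$$
Hence $G\in\mathcal F(b)$. The choice $a=\eta$, $F=F_0$ shows that $\mathcal F(\eta')\ne\emptyset$. By (A1),
$$\vartheta(b,p)\le\mathbb E_G[Q(p,\xi)]\le\mathbb E_F[Q(p,\xi)]+2Lt .$$
Taking the infimum over $F$ gives $\vartheta(b,p)\le\vartheta(a,p)+2Lt$. The two choices of $(a,b)$ give (3.1). ∎

Let $v^*$ and $\mathcal P^*$ be the optimal value and solution set of $(\mathrm P_\eta)$, and let $\hat v_N$ and $\hat{\mathcal P}_N$ be those of $(\mathrm P_{\hat\eta_N})$. We can now prove [7, Theorem 3.8], with an improved estimate.

**Theorem 3.3.** *Let Assumption 3.1 hold with $U=\eta+\lambda_0\mathbb B$ for some $\lambda_0>0$, and suppose that $\hat\eta_N\to\eta$ w.p.1. Then, w.p.1,*
$$\hat v_N\to v^*\qquad\text{and}\qquad \mathrm d(\hat{\mathcal P}_N,\mathcal P^*)\to0\qquad\text{as }N\to\infty .$$
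*Moreover, whenever $\|\hat\eta_N-\eta\|\le\min\{\lambda_0,\gamma/C\}$, both solution sets are nonempty and*
$$|\hat v_N-v^*|\le\epsilon_N:=\frac{2LC}{\gamma}\,\|\hat\eta_N-\eta\|. \tag{3.3}$$

*Proof.* Suppose that $\|\hat\eta_N-\eta\|\le\min\{\lambda_0,\gamma/C\}$. By Lemma 3.2 and Proposition 2.1, the functions $\vartheta(\hat\eta_N,\cdot)$ and $\vartheta(\eta,\cdot)$ attain their maxima and differ everywhere by at most $\epsilon_N$. This gives (3.3), and also
$$\vartheta(\eta,p)\ge\hat v_N-\epsilon_N\ge v^*-2\epsilon_N\qquad\text{for all }p\in\hat{\mathcal P}_N. \tag{3.4}$$

Now fix an outcome for which $\hat\eta_N\to\eta$. Then (3.3) and (3.4) hold for all large $N$, and $\epsilon_N\to0$. Hence $\hat v_N\to v^*$.

If $\mathrm d(\hat{\mathcal P}_N,\mathcal P^*)\not\to0$, compactness gives a subsequence of points $p^N\in\hat{\mathcal P}_N$ converging to some $\bar p\in\mathcal P\setminus\mathcal P^*$. But (3.4) and upper semicontinuity give $\vartheta(\eta,\bar p)\ge v^*$, a contradiction. ∎

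*Remark* 3.4. An error bound controls the distance to a set at which the Slater condition holds. To use it in both directions, one must first recover that condition at $\eta'$, with a smaller margin. In (3.2), the moments of $F$ and $F_0$ move within the same ball, so the condition at $\eta$ serves for both directions with no loss of margin.

Neither the constant $2LC/\gamma$ nor the radius $\gamma/C$ can be improved.

*Example* 3.5. Let $K=1$, $m=2$, $\mathcal P=\{1\}$, $c=0$ and $\Xi=\{0,1\}$. Take $u(p,\xi)=(3\xi-p,\,1)^\top$, $g(r)=L(2r-1)$ and $h=0$. Then $Q(1,0)=-L$ and $Q(1,1)=L$.

Let $\Psi(a,\xi)=\xi-a$ and $\mathcal K=\mathbb R_+$, so that $\mathcal F(a)=\{F:F(\{1\})\ge a\}$. Assumption 3.1 holds at $\eta=0$ with $U=\mathbb R$, $F_0=\delta_1$, $\kappa\equiv1$ and $C=\gamma=1$. For $0\le a\le1$ we have $v(a)=L(2a-1)$, so (3.3) is an equality when $\hat\eta_N=a$. For $a>1=\gamma/C$, the ambiguity set is empty.

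### 3.2. Quantitative statistical robustness.

This subsection is not needed for Theorem 3.3. Following [5, 7], we ask how the law of $\hat v_N$ changes when the sampling distribution $F$ is contaminated to $\tilde F$. We use the Kantorovich metric
$$\mathbb D_W(F,\tilde F):=\inf_\pi\int\|\xi-\tilde\xi\|\,\mathrm d\pi,$$
where $\pi$ runs over the couplings of $F$ and $\tilde F$. Write $\hat\eta_N=T_N(\xi^1,\dots,\xi^N)$, so that $\hat v_N=v\circ T_N$.

**Theorem 3.6.** *Suppose that (A1) and (A2) hold, and that (A3) holds at every point of $U$ with the same $\gamma$. Let $T_N:\Xi^N\to U$ satisfy*
$$\|T_N(\xi^1,\dots,\xi^N)-T_N(\tilde\xi^1,\dots,\tilde\xi^N)\|\le\frac{L_0}{N}\sum_{i=1}^N\|\xi^i-\tilde\xi^i\|. \tag{3.5}$$
*Then, for all $F,\tilde F\in\mathcal M(\Xi)$ with finite first moments,*
$$\mathbb D_W\big(F^{\otimes N}\circ\hat v_N^{-1},\ \tilde F^{\otimes N}\circ\hat v_N^{-1}\big)\le\frac{2LCL_0}{\gamma}\,\mathbb D_W(F,\tilde F). \tag{3.6}$$

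*Proof.* For $a,b\in U$ we have $|v(a)-v(b)|\le(2LC/\gamma)\|a-b\|$. If $C\|a-b\|\le\gamma$, this follows from Lemma 3.2 with $a$ in place of $\eta$. Otherwise it follows from $|v|\le L$ on $U$. In particular, $\hat v_N$ is continuous and hence measurable.

Draw $N$ independent pairs $(\xi^i,\tilde\xi^i)$ from a coupling $\pi$ of $F$ and $\tilde F$. The values of $\hat v_N$ at the two samples form a coupling of the laws in (3.6). By (3.5), their expected distance is at most $(2LCL_0/\gamma)\int\|\xi-\tilde\xi\|\,\mathrm d\pi$. Take the infimum over $\pi$. ∎

*Remark* 3.7. Under Assumption 3.1 and for $r<\gamma/C$, (A2) shows that the Slater condition holds throughout $U\cap(\eta+r\mathbb B)$ with margin $\gamma-Cr$. Theorem 3.6 thus applies, with that margin, to estimators that satisfy (3.5) and take values in this set. Some restriction on the range is needed, since $\mathcal F(\hat\eta_N)$ may otherwise be empty.

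In [7, Theorem 3.13], the constant in (3.6) is printed as $L_0$ alone, and an additional factor is necessary. In Example 3.5, take $L=1$, $U=[-\frac12,\frac12]$ and $\gamma=\frac12$. Let $T_N$ be half the sample mean, so that $L_0=\frac12$. For $F=\delta_0$ and $\tilde F=\delta_1$, the left side of (3.6) equals $1$, whereas $L_0\mathbb D_W(F,\tilde F)=\frac12$.

## 4. Conclusions.

Under the assumptions of Jiang, Sun and Chen, data-driven convergence follows from two elementary facts. The optimistic profit is usc because $Y$ is compact, and one mixture with the Slater distribution compares the true and estimated ambiguity sets in both directions. The mixture also gives the sharp error constant. For Lipschitz estimators whose range satisfies a uniform Slater condition, it gives statistical robustness as well.
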